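\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Bayesian Fusion in reverse time: A short proof of exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Fusion, due to Dai, Pollock and Roberts, turns draws from several densities into draws from their normalised product. It rests on the theorem that a reweighted system of coalescing diffusions ends at a point with exactly the product density. The existing proof passes through a Doob $h$-transform, auxiliary Langevin diffusions, their invariant measures, and a Girsanov representation of their transition densities. In this paper we prove the theorem under its original assumptions with none of these. A covariance calculation shows that the coalescing system, suitably initialised and read backwards, is a Brownian motion. The remaining weight is then the terminal value of a bounded martingale which starts at the product density. Beyond elementary properties of Gaussian processes and martingales, the proof uses only It\^o's formula and the mean value inequality for subharmonic functions.
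\end{abstract}

\noindent{\it Keywords: Distributed data; Feynman--Kac formula; Fusion; Martingale; Time reversal}

\section{Introduction}\label{sec:intro}

When data are held at $C$ separate sites, whether because of their volume or for reasons of privacy, each site can produce its own \emph{sub-posterior} probability density $f_c$ on $\R^d$. The \emph{fusion problem} asks how draws from these can be used to sample the \emph{fusion density}
\begin{equation}\label{eq:prod}
f(y)\propto\prod_{c=1}^C f_c(y).
\end{equation}
Averaging the draws, as in Consensus Monte Carlo \citep{scott16}, is cheap but in general biased. \citet{dpr19} removed the bias with a rejection sampler, \emph{Monte Carlo Fusion}. \citet{dpr21} recast that sampler in terms of $C$ coalescing diffusions and obtained a sequential Monte Carlo algorithm, \emph{Bayesian Fusion}. Their Theorem 1, which says that the algorithm has the right target, is the subject of this paper.

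Its proof relies on Proposition 2 of \citet{dpr19}, and through it on a Langevin diffusion with invariant density proportional to $f_c^2$ and on the transition density formula of \citet{dcfz86}. Later work has built on this foundation. \citet{chan23} extend the theorem to preconditioned diffusions, and \citet{hu25} use the Langevin construction to sample under equality constraints. Recently \citet{pagani26} quote the theorem and explain its weight by the same transition density formula. We know of no earlier proof which avoids this route.

The devices we use instead are classical. The martingale in Lemma \ref{lem:mart} is the Feynman--Kac functional of the ground state transform (see, for instance, \citealp{ft84}). The fact that a density is an eigenfunction for a suitably killed Brownian motion also underlies quasi-stationary Monte Carlo \citep{wang19,pollock20}. To bound the martingale we add one variable, a standard trick for Laplace eigenfunctions (see, for instance, \citealp{logunov18}). The explicit solution of the Brownian bridge equation is in \citet[Section 5.6.B]{ks91}. Separating the average of $C$ points from their deviations is already a step in \citet{dpr19}, and is the basis of the regression method of \citet{carlotti26}.

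Our contribution is to combine these devices as follows.
\begin{itemize}
\item We reverse time in the coalescing system, which reduces the theorem to the expectation of one Brownian local martingale.
\item We show that the original assumptions force this local martingale to be bounded, so that no growth condition or non-explosion criterion is needed.
\item We recover from the same formulae the transition laws used by the algorithm, and the preconditioned form of the theorem.
\end{itemize}

Section \ref{sec:fusion} states the results and explains the idea. Section \ref{sec:compare} compares the argument with the existing one, and Section \ref{sec:conc} concludes. The complete proof of the theorem is Appendix \ref{apx:main}. The two corollaries, on which it does not depend, are proved in Appendix \ref{apx:cor}.

\section{Bayesian Fusion}\label{sec:fusion}

Fix $T>0$. For $x=(x^{(1)},\dots,x^{(C)})\in\R^{dC}$ write $\bar x:=C^{-1}\sum_c x^{(c)}$. The \emph{proposal measure} $\PP$ is the law of the solution of
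\begin{equation}\label{eq:sde}
\ud X^{(c)}_t=\frac{\bar X_t-X^{(c)}_t}{T-t}\ud t+\ud W^{(c)}_t,\qquad X^{(c)}_0\sim f_c,\qquad c\in\{1,\dots,C\},
\end{equation}
where the initial values and the $d$-dimensional standard Brownian motions $W^{(c)}$ are all independent. The equation is posed for $t<T$, and $X_T$ denotes the limit as $t\uparrow T$, whose existence we prove.

With $\Delta$ the Laplacian, put
\[
\phi_c:=\frac{\Delta f_c}{2f_c},\qquad
\rho_0(x):=\exp\Big\{-\sum_{c=1}^C\frac{\|x^{(c)}-\bar x\|^2}{2T}\Big\}.
\]
The \emph{fusion measure} $\FF$ is the probability measure with
\begin{equation}\label{eq:weight}
\frac{\ud\FF}{\ud\PP}(X)\propto w(X):=\rho_0(X_0)\prod_{c=1}^C\exp\Big\{-\int_0^T\phi_c\big(X^{(c)}_t\big)\ud t\Big\}.
\end{equation}
Our assumptions are exactly those of \citet{dpr21}: each $\log f_c$ is twice continuously differentiable, and each $\phi_c$ is bounded below.

\begin{theorem}[{\citealp[Theorem 1]{dpr21}}]\label{thm:main}
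Suppose that Assumptions \ref{ass:smooth} and \ref{ass:lower} of Appendix \ref{apx:main} hold. Then \eqref{eq:prod} and \eqref{eq:weight} can both be normalised, $X^{(1)}_T=\dots=X^{(C)}_T$ holds $\FF$-almost surely, and the law of this point under $\FF$ has density $f$.
\end{theorem}
\begin{proof} See Appendix \ref{apx:main}. \end{proof}

\subsection{The fusion measure in reverse time}

Three factors weight a path: the initial density $\prod_c f_c(X_0^{(c)})$, the term $\rho_0(X_0)$, and the exponential in \eqref{eq:weight}. The idea is to regroup them. We treat $\rho_0(x)\ud x$ as the initial measure, and move the sub-posteriors into the weight.

From this initial measure, \eqref{eq:sde} read backwards consists of $C$ independent Brownian motions $y+B^{(c)}$ leaving a common point $y$, which is distributed according to a multiple of Lebesgue measure (Lemma \ref{lem:rev}). The two remaining factors are the value at $t=T$ of
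\[
\prod_{c=1}^C f_c\big(y+B^{(c)}_t\big)\exp\Big\{-\int_0^t\phi_c\big(y+B^{(c)}_s\big)\ud s\Big\}.
\]
This is a martingale (Lemma \ref{lem:mart}). The mean weight attached to $y$ is therefore its value at $t=0$, which is $\prod_c f_c(y)$.

\subsection{Transition laws and preconditioning}

To run Bayesian Fusion one also needs the finite-dimensional laws of $\PP$, and its description by Brownian bridges which accompanies \eqref{eq:weight} in the original formulation. Both can be read off from our formulae.

\begin{corollary}[{\citealp[Theorem 2]{dpr21}}]\label{cor:trans}
Let $0\le s<t\le T$ and $\alpha:=(T-t)/(T-s)$. Under $\PP$:
\begin{enumerate}
\item[(a)] Given $X_s$, the vector $X_t$ is Gaussian. Its $c$th block has mean $\alpha X_s^{(c)}+(1-\alpha)\bar X_s$, and blocks $c$ and $c'$ have covariance $(t-s)\{\alpha\mathbf 1_{c=c'}+(1-\alpha)/C\}I_d$.
\item[(b)] Given $X_s$ and $X_t$, the $C$ paths on $[s,t]$ are independent Brownian bridges.
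\end{enumerate}
\end{corollary}
\begin{proof} See Appendix \ref{apx:cor}. \end{proof}

A linear change of variables gives Theorem 2.1 of \citet{chan23} for positive definite preconditioners.

\begin{corollary}\label{cor:precond}
Let $\Lambda_1,\dots,\Lambda_C$ be symmetric positive definite $d\times d$ matrices, and let $\tilde x:=(\sum_c\Lambda_c^{-1})^{-1}\sum_c\Lambda_c^{-1}x^{(c)}$. In \eqref{eq:sde} replace $\bar X_t$ by $\tilde X_t$ and $W^{(c)}$ by $\Lambda_c^{1/2}W^{(c)}$, and redefine
\[
\phi_c:=\frac{\operatorname{tr}(\Lambda_c\nabla^2f_c)}{2f_c},\qquad
\rho_0(x):=\exp\Big\{-\sum_{c=1}^C\frac{\|\Lambda_c^{-1/2}(x^{(c)}-\tilde x)\|^2}{2T}\Big\},
\]
where $\nabla^2$ is the Hessian. Then Theorem \ref{thm:main} remains true, with Assumption \ref{ass:lower} imposed on the new $\phi_c$.
\end{corollary}
\begin{proof} See Appendix \ref{apx:cor}. \end{proof}

\section{Comparison with the existing proof}\label{sec:compare}

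Once its citations are unfolded, the proof of \citet{dpr21} has four parts.
\begin{enumerate}
\item[(i)] A Doob $h$-transform identifies \eqref{eq:sde} with Brownian motions conditioned to meet at time $T$, and hence with a mixture of Brownian bridges.
\item[(ii)] For each $c$, the diffusion with drift $\nabla\log f_c$ is introduced. The invariance of $f_c^2$ for it is quoted by \citet{dpr19} from \citet{hansen03}.
\item[(iii)] Its transition density $p_c$ is written as a Brownian bridge expectation by the formula of \citet{dcfz86}. That formula comes from Girsanov's theorem, It\^o's formula and conditioning on the endpoint.
\item[(iv)] The weighted law of the endpoints is matched with $\prod_c f_c^2(x^{(c)})\,p_c(y\mid x^{(c)})/f_c(y)$, and the initial points are integrated out \citep[Propositions 1 and 2]{dpr19}.
\end{enumerate}

In Appendix \ref{apx:main} a covariance calculation takes the place of (i), and one bounded martingale takes the place of (ii)--(iv). There is no conditioning on a null event and no transition density. The only stochastic differential equation is the linear one in the statement of the theorem.

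Parts (ii) and (iii) also presuppose that the Langevin diffusion does not explode. This needs an argument which uses the integrability of $f_c$. Indeed, the function $\exp(x^4)$ on $\R$ satisfies both assumptions, with $\phi(x)=8x^6+6x^2$, yet the diffusion with drift $4x^3$ explodes. The corresponding issue for us is whether a local martingale is a martingale, and the single inequality \eqref{eq:bound} settles it.

\section{Conclusions}\label{sec:conc}

In reverse time each part of the fusion weight has one job. The factor $\rho_0$ is the Gaussian density which turns the coalescing paths into free Brownian motions, and the exponential factor turns the product of the sub-posteriors into a martingale along them. Exactness follows from these two facts. The unbiased weight estimators and the tuning guidance of \citet{dpr21} are separate results, which we have not revisited.

\appendix

\section{Background notation, and proof of Theorem \ref{thm:main}}\label{apx:main}

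Each of the probability densities $f_1,\dots,f_C$ is required to satisfy the following.

\begin{assumption}\label{ass:smooth}
$\nabla\log f_c$ is defined and continuously differentiable on $\R^d$. Equivalently, $f_c$ is positive and twice continuously differentiable.
\end{assumption}

\begin{assumption}\label{ass:lower}
$\inf_{\R^d}\phi_c>-\infty$.
\end{assumption}

On $\R^{dC}$ set $\psi(x):=\prod_c f_c(x^{(c)})$ and $\phi(x):=\sum_c\phi_c(x^{(c)})$. Then $\psi$ is a positive, twice continuously differentiable probability density, $\phi$ is continuous, and for some $k\ge0$,
\begin{equation}\label{eq:psi}
\tfrac12\Delta\psi=\phi\psi,\qquad \phi\ge-k^2/2.
\end{equation}

Let $D:=\{(y,\dots,y):y\in\R^d\}$ be the diagonal. The orthogonal projections onto $D$ and $D^\perp$ are $Ax:=(\bar x,\dots,\bar x)$ and $Q:=I-A$. In this notation
\[
\ud X_t=-\frac{QX_t}{T-t}\ud t+\ud W_t,\qquad X_0\sim\psi,\qquad \rho_0(x)=e^{-\|Qx\|^2/(2T)}.
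\]
The equation is equivalent to the pair $\mathrm{d}(AX_t)=A\ud W_t$ and $\mathrm{d}\{QX_t/(T-t)\}=Q\ud W_t/(T-t)$. Its unique solution started from $x$ is therefore
\begin{equation}\label{eq:sol}
X^x_t=Ax+AW_t+(T-t)\Big(\frac{Qx}{T}+\int_0^t\frac{Q\ud W_r}{T-r}\Big),\qquad 0\le t<T.
\end{equation}

Below, $B$ is a standard Brownian motion in $\R^{dC}$ started at $0$, subspaces carry their Euclidean Lebesgue measure, and $K:=(2\pi T)^{d(C-1)/2}$.

\begin{lemma}[Time reversal]\label{lem:rev}
Almost surely, $X^x_T:=\lim_{t\uparrow T}X_t^x$ exists and lies in $D$ for every $x$. For every measurable $H\ge0$ on the space of continuous paths $[0,T]\to\R^{dC}$,
\begin{equation}\label{eq:rev}
\int_{\R^{dC}}\rho_0(x)\,\E\big[H(X^x)\big]\ud x=K\int_D\E\big[H(z+B_{T-\cdot})\big]\ud z.
\end{equation}
\end{lemma}

\begin{proof}
Write $x=u+v$ with $u\in D$ and $v\in D^\perp$. Then $\rho_0(x)/K$ is the $\mathcal N(0,TQ)$ density on $D^\perp$, evaluated at $v$. So take $\xi\sim\mathcal N(0,TQ)$ independent of $W$. By \eqref{eq:sol},
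\[
X^{u+\xi}_t=(u+AW_T)+U_t+V_t,
\]
where
\[
U_t:=A(W_t-W_T),\qquad V_t:=(T-t)\Big(\frac{\xi}{T}+\int_0^t\frac{Q\ud W_r}{T-r}\Big).
\]
The processes $U$ and $V$ are continuous, centred and Gaussian on $[0,T)$, and do not depend on $u$. They are independent, because $AW$, $QW$ and $\xi$ are. For $s\le t<T$ we have $\operatorname{Cov}(U_s,U_t)=(T-t)A$ and
\[
\operatorname{Cov}(V_s,V_t)=(T-s)(T-t)\Big(\frac1T+\int_0^s\frac{\ud r}{(T-r)^2}\Big)Q=(T-t)Q.
\]
These add up to $(T-t)I$, so $U+V$ has the law of $B_{T-\cdot}$.

In particular $U_t+V_t\to0$ almost surely as $t\uparrow T$. Since $U_t$ and $(T-t)\xi/T$ tend to $0$, so does $(T-t)\int_0^t Q\ud W_r/(T-r)$. Thus \eqref{eq:sol} gives $X^x_T=Ax+AW_T\in D$ for every $x$.

Finally, by Tonelli's theorem the left side of \eqref{eq:rev} equals
\[
K\,\E\int_D H(u+AW_T+U+V)\ud u=K\,\E\int_D H(z+U+V)\ud z,
\]
where for each fixed outcome we have made the translation $z=u+AW_T$ of $D$. This is the right side of \eqref{eq:rev}.
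\end{proof}

The second lemma uses the mean value inequality: if $G$ is twice continuously differentiable on $\R^n$ and $\Delta G\ge0$, then the value of $G$ at the centre of any ball is at most its average over the ball \citep[Theorem 2.1]{gt01}.

\begin{lemma}[Mean weight]\label{lem:mart}
For every $z\in\R^{dC}$,
\[
\E\Big[\psi(z+B_T)\,e^{-\int_0^T\phi(z+B_s)\ud s}\Big]=\psi(z).
\]
\end{lemma}

\begin{proof}
We first show that $\psi$ is bounded. By \eqref{eq:psi}, the positive function $G(x,r):=\psi(x)e^{kr}$ on $\R^{dC+1}$ satisfies $\Delta G=(2\phi+k^2)G\ge0$. The unit ball centred at $(x,0)$ lies in the slab $\R^{dC}\times[-1,1]$. If $b$ is its volume, then since $\int\psi=1$,
\begin{equation}\label{eq:bound}
\psi(x)=G(x,0)\le\frac1b\int_{\R^{dC}\times[-1,1]}G\le\frac{2e^k}{b}.
\end{equation}
Now let $M_t:=\psi(z+B_t)\,e^{-\int_0^t\phi(z+B_s)\ud s}$. It\^o's formula and $\frac12\Delta\psi=\phi\psi$ give
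\[
\ud M_t=e^{-\int_0^t\phi(z+B_s)\ud s}\,\nabla\psi(z+B_t)\cdot\ud B_t,
\]
so $M$ is a local martingale. By \eqref{eq:psi} and \eqref{eq:bound}, $0\le M_t\le 2e^{k+k^2T/2}/b$ on $[0,T]$. A bounded local martingale is a martingale, and so $\E[M_T]=M_0=\psi(z)$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main})]
By Lemma \ref{lem:rev}, $X_T\in D$ almost surely under $\PP$. For measurable $g\ge0$ on $\R^{dC}$, apply \eqref{eq:rev} to $H(X)=g(X_T)\,\psi(X_0)\,e^{-\int_0^T\phi(X_t)\ud t}$, and then use Lemma \ref{lem:mart}:
\[
\E_\PP\big[g(X_T)\,w(X)\big]
=K\int_D g(z)\,\E\Big[\psi(z+B_T)\,e^{-\int_0^T\phi(z+B_s)\ud s}\Big]\ud z
=K\int_D g(z)\,\psi(z)\ud z.
\]
Since $0<w\le e^{k^2T/2}$, the choice $g=1$ shows that $\E_\PP[w]=K\int_D\psi$ is positive and finite. Dividing by it, we find that under $\FF$ the point $X_T$ lies in $D$ and has density proportional to $\psi$ there. The parametrisation $y\mapsto(y,\dots,y)$ of $D$ has constant Jacobian, and $\psi(y,\dots,y)=\prod_c f_c(y)$. Hence this product is integrable, and the common endpoint has density $f$.
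\end{proof}

\section{Proofs of Corollaries \ref{cor:trans} and \ref{cor:precond}}\label{apx:cor}

\begin{proof}[Proof (Corollary \ref{cor:trans})]
(a) For $t<T$, \eqref{eq:sol} gives
\[
X_t=AX_s+\alpha QX_s+A(W_t-W_s)+(T-t)\int_s^t\frac{Q\ud W_r}{T-r}.
\]
The last two terms are centred Gaussian vectors, independent of each other and of the path up to time $s$. Their covariances are $(t-s)A$ and $(t-s)\alpha Q$. Since $A+\alpha Q=\alpha I+(1-\alpha)A$, and every $d\times d$ block of $A$ equals $I_d/C$, the mean and covariance are as stated. The case $t=T$ follows by continuity.

(b) Replacing $H(X)$ by $H(X)\psi(X_0)/\rho_0(X_0)$ in \eqref{eq:rev} gives
\[
\E_\PP[H(X)]=K\int_D\E\Big[\frac{\psi(z+B_T)}{\rho_0(z+B_T)}\,H(z+B_{T-\cdot})\Big]\ud z.
\]
Given $B_T$, the path $z+B_{T-\cdot}$ is a Brownian bridge in $\R^{dC}$ from $z+B_T$ to $z$, and the ratio above depends only on an endpoint. So under $\PP$, given $X_0$ and $X_T$, the path $X$ is a Brownian bridge. Conditioned further on $X_s$ and $X_t$, its restriction to $[s,t]$ is a Brownian bridge between these two values, whatever $X_0$ and $X_T$ are. The coordinates of such a bridge are independent.
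\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:precond})]
Until its final parametrisation, the proof of Theorem \ref{thm:main} uses only that $D$ is a $d$-dimensional linear subspace with orthogonal projection $A$. Pass to the coordinates $(\Lambda_c^{-1/2}x^{(c)})_{c=1}^C$, in which the noise is a standard Brownian motion and the diagonal becomes $D=\{(\Lambda_c^{-1/2}y)_{c=1}^C:y\in\R^d\}$.

The point $y=\tilde x$ minimises $\sum_c\|\Lambda_c^{-1/2}(x^{(c)}-y)\|^2$, so it represents the orthogonal projection onto $D$. The drift and $\rho_0$ therefore have the same expressions in terms of $Q$ as before. By the chain rule, the density $\psi$ of the transformed initial point satisfies \eqref{eq:psi}, with $\phi$ the sum of the new $\phi_c$ written in these coordinates. Hence under $\FF$ the endpoint lies in $D$ and has density proportional to $\psi$ there. At the point of $D$ indexed by $y$, $\psi$ is a fixed multiple of $\prod_c f_c(y)$.
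\end{proof}

\end{document}
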